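\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Poles of the scale functions and a Keilson-type theorem for additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive-increase and multiplicative-decrease process, which rises at unit speed and is multiplied by a fixed $p\in(0,1)$ at each jump. The jump rate is a continuous function of the level, positive away from zero. We ask where the Laplace transform of its upward crossing time of an interval $[b,a]$ has its poles.

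The number of real poles is exactly $N=\#\{k\ge1\colon p^ka>b\}$, whatever the jump rate. They are simple and obey a Sturm oscillation theorem. If $N\ge1$ there are also infinitely many non-real poles, all at distance at least $\pi/((1-p)a)$ from the real axis. No larger constant than $\pi$ works for all $p$ and all rate functions.

The real poles $-\theta_j$ give an analogue of Keilson's theorem for birth-and-death chains. Conditionally on upward exit, the mean crossing time exceeds $\sum_j1/\theta_j$ by an amount between $(a-b)/2$ and $a-b$. Each higher cumulant is that of a sum of independent exponential variables with rates $\theta_j$, up to an error bound that does not involve the jump rate. For $b>0$, the crossing time and this sum have the same law once a suitable independent bounded variable is added to each.
\end{abstract}

\section{Introduction}
\label{sec-intro}
We study an additive-increase and multiplicative-decrease process $X=(X_t)_{t\ge0}$ on $[0,\infty)$. It rises with slope one and, when at level $u$, jumps to $pu$ at rate $\lambda(u)$. Here $p\in(0,1)$ is fixed, and $\lambda$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Constant and linear rates give the two usual models for the window size of the Transmission Control Protocol. A jump from level $u$ cuts out the interval $(pu,u)$, which we call a {\em tooth}. Climbing it again without interruption takes time
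\[
d(u)=(1-p)u.
\]

For $0\le b<a$, let $\tau_{\uparrow a}=\inf\{t\ge0\colon X_t\ge a\}$ and $\tau_{\downarrow b}=\inf\{t>0\colon X_t\le b\}$. For constant $\lambda$, van der Hofstad, Kapodistria, Palmowski and Shneer \cite{HKPS} organise the exit theory of $X$ around the two scale functions
\[
L_\uparrow(w;x,a,b)=\E_x\big[\e^{-w\tau_{\uparrow a}}\I_{\{\tau_{\uparrow a}<\tau_{\downarrow b}\}}\big],
\qquad
Z_\uparrow(w;x,a)=\E_x\big[\e^{-w\tau_{\uparrow a}}\big]=L_\uparrow(w;x,a,0).
\]
They obtain a series for the second, which also appears in \cite{LL}, and a recursion for the first. Throughout, the {\em crossing time} $\tau$ has the law of $\tau_{\uparrow a}$ under $\P_b(\,\cdot\mid\tau_{\uparrow a}<\tau_{\downarrow b})$. For $b=0$ the conditioning has no effect.

\paragraph{Main contribution of the paper.}
Both scale functions are meromorphic in $w$. We ask where their poles are, and what the poles say about $\tau$.

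For a birth-and-death chain the answer is known as Keilson's theorem \cite{KM,Keilson}: the poles are real and simple, and the passage time from the lowest state is a sum of independent exponential variables. Kent \cite{Kent} treats diffusions. The same answer is impossible for $X$, because $\tau$ has an atom at $a-b$. We show that a precise version of it holds nevertheless. The role of the number of states is played by
\begin{equation}\label{eq:N}
N=N(a)=\#\{k\ge1\colon p^ka>b\},
\end{equation}
the largest number of disjoint teeth that fit strictly inside $(b,a)$. Note that $N=\infty$ if $b=0$. For every $p$, every rate function and every $0\le b<a$ we prove the following.
\medskip

\noindent$\rhd$ The function $L_\uparrow(w;b,a,b)$ has no pole with $0<|\Im w|<\pi/d(a)$ (Theorem \ref{thm:strip}).
\medskip

\noindent$\rhd$ It has exactly $N$ real poles $-\theta_1>-\theta_2>\cdots$, and they are simple. The eigenfunction belonging to the $j$th has exactly $j-1$ zeros in $(b,a)$ (Theorem \ref{thm:real}).
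\medskip

\noindent$\rhd$ The mean and the cumulants $\kappa_n$, $n\ge2$, of the crossing time satisfy (Theorems \ref{thm:mean} and \ref{thm:cum})
\[
\frac{a-b}{2}\le\E[\tau]-\sum_{j=1}^N\frac1{\theta_j}\le a-b,
\qquad
\Big|\kappa_n(\tau)-\sum_{j=1}^N\frac{(n-1)!}{\theta_j^{\,n}}\Big|\le\frac{6\,n!}{1-p^n}\Big(\frac{d(a)}{\pi}\Big)^n .
\]

\noindent For $b>0$ we also obtain an identity in law, $\tau+U\stackrel{d}{=}E_1+\dots+E_N+V$. Its summands are independent, $E_j$ is exponential with rate $\theta_j$, and $U$ and $V$ are bounded (Theorem \ref{thm:law}).

There are several related results. The first real zero of a scale function governs decay rates and quasi-stationarity; see Bertoin \cite{Bertoin} for L\'evy processes and Noba and Yamato \cite{NY} for general processes with one-sided jumps. For finite skip-free chains, the passage time transform is a product over {\em all} eigenvalues, and it describes a sum of exponential variables when they are all real \cite{BS,Fill,CP}. Here infinitely many eigenvalues are non-real as soon as $N\ge1$, so the task is to separate the real ones and to bound the joint effect of the others. The exit identities of \cite{HKPS} have recently been extended to Markov-modulated processes \cite{DP}. Van Brunt and Vlieg-Hulstman \cite{BV} found nested zeros for the eigenfunctions of a related equation on the half-line, in which the spectral parameter multiplies the non-local term. We know of no earlier count of the real poles for $X$, and of no pole-free strip.

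\paragraph{Monotone phases as a main method.}
A first-step analysis writes $1/L_\uparrow(w;b,a,b)$ as an alternating sum over families of disjoint teeth, in the spirit of the inversion formula for heaps of pieces \cite{Viennot}. This sum is a continuous version of the independence polynomial of a claw-free graph. Such polynomials do not vanish when all weights have the {\em same} non-real phase, by results of Chudnovsky and Seymour \cite{CS} and of Engstr\"om (see \cite{LR}) that extend the Heilmann--Lieb theorem \cite{HL}. Other zero-free regions for complex weights are given in \cite{JP}.

In our problem a tooth carries the factor $\e^{-wd(u)}$. The phases therefore differ, and the moduli are unbounded as $w$ varies. The key fact, Lemma \ref{lem:phase}, is that for phases in $(0,\pi)$ it suffices that the phase be a {\em non-decreasing} function of the level. All our theorems rest on this lemma.

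\paragraph{Organisation of the paper.}
Section \ref{sec:poles} locates the poles, and Section \ref{sec:keilson} draws the consequences for the crossing time. Section \ref{sec-disc} discusses the scope of the method and some open questions.

\section{Poles of the scale functions}
\label{sec:poles}
A {\em weight} is a bounded measurable function $z\colon[0,a]\to\mathbb C$. We call it {\em positive} if it is continuous on $[0,a]$ and strictly positive on $(0,a]$. For $x\ge0$ and $0\le y\le a$, put
\begin{align}
A_k(x,y)&=\{u\in\mathbb R^k\colon x<pu_1,\ u_1<pu_2,\ \dots,\ u_{k-1}<pu_k,\ u_k<y\},\nonumber\\
\Xi_z(x,y)&=1+\sum_{k\ge1}(-1)^k\int_{A_k(x,y)}z(u_1)\cdots z(u_k)\dd u .\label{eq:Xi}
\end{align}
A point of $A_k(x,y)$ describes $k$ disjoint teeth in $(x,y)$. This set is non-empty exactly when $p^ky>x$, and its volume is at most $y^k/k!$. Hence $\Xi_z$ is continuous, and
\begin{equation}\label{eq:crude}
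|\Xi_z(x,y)-1|\le\exp\big(y\sup\nolimits_{[0,y]}|z|\big)-1 .
\end{equation}
If $py\le x$, then $\Xi_z(x,y)=1$. If $py\ge x$, then fixing the highest or the lowest tooth gives
\begin{equation}\label{eq:rec}
\Xi_z(x,y)=1-\int_{x/p}^yz(u)\,\Xi_z(x,pu)\dd u=1-\int_{x/p}^yz(u)\,\Xi_z(u,y)\dd u .
\end{equation}
Write $\Lambda(x,y)=\int_x^y\lambda(u)\dd u$. For $w\in\mathbb C$ and $x\in[b,a]$, define
\begin{equation}\label{eq:K}
z_w(u)=\lambda(u)\,\e^{-\Lambda(pu,u)-wd(u)},\qquad
K(w;x)=\e^{w(x-b)+\Lambda(b,x)}\,\Xi_{z_w}(b,x).
\end{equation}
Disjoint teeth in $(b,a)$ have total length at most $a-b$. Therefore
\begin{equation}\label{eq:mu}
K(w;a)=\int_{[0,a-b]}\e^{wv}\mu(\mathrm dv)
\end{equation}
for a finite signed measure $\mu$, and $K(\cdot\,;a)$ is entire of exponential type. The next lemma is the first-step analysis of \cite{HKPS} in the form that we need.

\begin{lem}[Scale function as a sum over teeth]\label{lem:K}
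For $\Re w\ge0$ and $x\in[b,a]$, we have $K(w;a)\ne0$ and
\[
L_\uparrow(w;x,a,b)=K(w;x)/K(w;a).
\]
In particular, $L_\uparrow(w;b,a,b)=1/K(w;a)$.
\end{lem}

\begin{proof}
By \eqref{eq:rec}, the function $f=K(w;\cdot)$ is Lipschitz and satisfies, except possibly at $x=b/p$,
\begin{equation}\label{eq:ode}
f'(x)=(w+\lambda(x))f(x)-\lambda(x)f(px)\I_{\{px>b\}},\qquad f(b)=1 .
\end{equation}
Integration gives
\[
f(x)=\e^{-w(a-x)-\Lambda(x,a)}K(w;a)+\int_x^a\lambda(u)\e^{-w(u-x)-\Lambda(x,u)}f(pu)\I_{\{pu>b\}}\dd u .
\]
Conditioning on the first jump shows that $x\mapsto L_\uparrow(w;x,a,b)K(w;a)$ solves the same equation. On bounded functions the integral operator has norm at most $1-\e^{-\Lambda(b,a)}<1$, so the two solutions agree. Taking $x=b$ shows that $K(w;a)\neq0$.
\end{proof}

The poles that we seek are thus the zeros of $K(\cdot\,;a)$. By \eqref{eq:ode}, each zero $w$ is an eigenvalue of the generator of $X$ killed on exit, with eigenfunction $K(w;\cdot)$. We now come to the key lemma. We write $\Arg$ for the argument in $(-\pi,\pi]$.

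\begin{lem}[Monotone phases]\label{lem:phase}
Let $z=r\e^{\ii\vartheta}$ be a weight, where $r\ge0$ and $\vartheta\colon(0,a]\to(0,\pi)$ is non-decreasing.
\begin{itemize}
\item[(i)] If $b>0$, then $\Xi_z(b,a)\ne0$.
\item[(ii)] If $b\ge0$ and $\Xi_z(b,pa)\ne0$, then $\Xi_z(b,a)/\Xi_z(b,pa)$ lies outside the open sector $\{\zeta\ne0\colon\vartheta(a)<\Arg\zeta<\pi\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Set $r=0$ and $\vartheta=\vartheta(a)$ on $(a,\infty)$, and let $F(y)=\Xi_z(py,a)$ for $y>0$. Then $F=1$ on $[a,\infty)$. By the second identity in \eqref{eq:rec}, $F$ is Lipschitz and $F'(y)=z(y)F(y/p)$ almost everywhere. We show by induction on $k$ that, for all $y\ge p^ka$,
\begin{equation}\label{eq:ind}
F(y)\ne0\qquad\text{and}\qquad\delta(y):=\Arg\frac{F(y)}{F(y/p)}\in[\vartheta(y)-\pi,\,0].
\end{equation}
This is clear for $k=0$. Suppose that it holds for some $k$. On $[p^ka,\infty)$ the function $\delta$ is then continuous, so the finite sum $\alpha(y)=\sum_{i\ge0}\delta(y/p^i)$ is a continuous argument of $F(y)$. Hence $\alpha$ is Lipschitz, and almost everywhere
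\[
\alpha'(y)=\Im\frac{F'(y)}{F(y)}=r(y)\Big|\frac{F(y/p)}{F(y)}\Big|\sin\big(\vartheta(y)-\delta(y)\big)\ge0,
\]
because $\vartheta(y)-\delta(y)\in(0,\pi]$.

Now take $y\ge p^{k+1}a$ and put $y'=y/p$. Integrating $F'$ over $[y,y']$ gives
\[
\frac{F(y)}{F(y')}=1+\int_y^{y'}r(u)\Big|\frac{F(u/p)}{F(y')}\Big|\e^{\ii\gamma(u)}\dd u,
\qquad
\gamma(u)=\vartheta(u)-\pi+\alpha(u/p)-\alpha(y').
\]
The function $\gamma$ is non-decreasing on $[y,y']$, with $\gamma(y)=\vartheta(y)-\pi$ and $\gamma(y')=\vartheta(y')-\pi-\delta(y')\le0$. So the integral belongs to the closed convex cone
\[
\{\rho\e^{\ii\varphi}\colon\rho\ge0,\ \vartheta(y)-\pi\le\varphi\le0\}.
\]
This cone contains $1$ but not $-1$. Thus $F(y)/F(y')$ is a non-zero element of it, which proves \eqref{eq:ind} for $k+1$. Finally, $\Xi_z(b,a)=F(b/p)$.

(ii) Let $b>0$, and suppose that the ratio $\zeta$ lies in the sector. Then so does $\zeta-1$, and hence $\eta=1/(1-\zeta)$ has argument in $(0,\pi-\vartheta(a))$. Let $\tilde z$ equal $z$ on $[0,pa]$ and $\eta z$ on $(pa,a]$. This weight satisfies the hypothesis of the lemma. In \eqref{eq:Xi} only $u_k$ can exceed $pa$, so
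\[
\Xi_{\tilde z}(b,a)=\Xi_z(b,pa)+\eta\big(\Xi_z(b,a)-\Xi_z(b,pa)\big)=0,
\]
contrary to (i). The case $b=0$ follows by letting $b\downarrow0$, as the sector is open.
\end{proof}

\begin{thm}[Pole-free strip]\label{thm:strip}
For $0\le b<a$, the function $K(\cdot\,;a)$ has no zero with $0<|\Im w|<\pi/d(a)$.
\end{thm}

\begin{proof}
By conjugation we may take $\Im w=-\omega$ with $0<\omega<\pi/d(a)$. The phase of $z_w$ is then $\omega d(u)$, and Lemma \ref{lem:phase}(i) settles the case $b>0$. As $b\downarrow0$, the functions $K(\cdot\,;a)$ converge locally uniformly to the one for $b=0$. The limit is not identically zero, by Lemma \ref{lem:K}, so Hurwitz's theorem applies.
\end{proof}

\begin{remark}[Width of the strip]\label{rem:sharp}
The constant $\pi$ is optimal over all $p$ and all rate functions. To see this, fix $c\in(\pi,2\pi)$, choose $p$ with $(1-p)c>\pi$, and put $b=p^2a$ and $\omega=c/d(a)$. Then
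\[
\Xi_{z_w}(b,a)=1-\int_{pa}^az_0(u)\e^{-wd(u)}\dd u .
\]
On $[pa,a]$ the angles $\omega d(u)$ fill an interval longer than $\pi$. The numbers $\int_{pa}^ar(u)\e^{-\ii\omega d(u)}\dd u$, with $r$ continuous and positive, thus form a dense convex subset of $\mathbb C$, which must be $\mathbb C$. Choose $r$ that gives the value $1$. If $z_0=r\e^{-\sigma d}$ on $[pa,a]$, then $w=-\sigma+\ii\omega$ is a zero. For large $\sigma$ this $z_0$ is uniformly small, and it comes from a rate function. Namely, let $\lambda$ equal on $[0,pa]$ the small solution $\lambda_0$ of $\lambda_0\e^{-\lambda_0d(pa)}=z_0(pa)$, and define $\lambda$ on $[pa,a]$ by
\[
\e^{-\Lambda(pa,u)}=1-\int_{pa}^uz_0(v)\e^{\lambda_0p(a-v)}\dd v .
\]

For constant rates, the best constant is at most $2\pi$. Indeed, let $b=p(a-\varepsilon)$ and $(w+\lambda)d(a)=\log(\lambda\varepsilon)+\xi$. As $\varepsilon\downarrow0$,
\[
\Xi_{z_w}(b,a)=1-\lambda\int_{a-\varepsilon}^a\e^{-(w+\lambda)d(u)}\dd u\longrightarrow1-\e^{-\xi}
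\]
locally uniformly in $\xi$. Hence there are zeros with $\Im w\to2\pi/d(a)$.
\end{remark}

We turn to the real poles, which we count through the zeros of $x\mapsto K(w;x)$. For a positive weight $z$, let $\nu(z)$ be the number of zeros of $\Xi_z(b,\cdot)$ in $(b,a)$. The first step is the classical slow-oscillation argument for delay equations with negative feedback; see \cite{MS} for a general form.

\begin{lem}[Separation of zeros]\label{lem:slow}
Let $z$ be a positive weight and $\phi=\Xi_z(b,\cdot)$. If $\phi(x)=0$, then $px>b$ and $\phi$ has no zero in $[px,x)$. Consequently every zero of $\phi$ is simple, and $\nu(z)$ is finite and at most $N$.
\end{lem}

\begin{proof}
We have $\phi(x)=1$ when $px\le b$, and $\phi'(x)=-z(x)\phi(px)$ when $px>b$. The first zero clearly has the stated property. If a zero $x$ has it, then $\phi'$ has a strict constant sign on $[x,x/p)\cap[b,a]$. The next zero, if there is one, is therefore larger than $x/p$, and it has the property too. Thus the zeros satisfy $x_1>b/p$ and $x_{j+1}>x_j/p$. The remaining claims follow.
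\end{proof}

\begin{lem}[Sturm comparison]\label{lem:sturm}
Let $r$ be a positive weight, and let $\Omega$ be a complex neighbourhood of an open real interval $I$. Let $\ell(\xi,u)$ be continuous on $\Omega\times[0,a]$, holomorphic in $\xi$, and real for $\xi\in I$. Assume that $u\mapsto\Im\ell(\xi,u)$ is positive and non-decreasing on $(0,a]$ whenever $\Im\xi>0$. Put $r_\xi=r\e^{\ell(\xi,\cdot)}$ and $f(\xi)=\Xi_{r_\xi}(b,a)$. If $b=0$, assume also that $f\not\equiv0$ on $I$.

Then the zeros of $f$ in $I$ are simple. For $\xi_1<\xi_2$ in $I$, their number in $[\xi_1,\xi_2)$ is $\nu(r_{\xi_2})-\nu(r_{\xi_1})$. In particular, $\nu(r_\xi)$ is non-decreasing in $\xi$.
\end{lem}

\begin{proof}
For $b>0$, Lemma \ref{lem:phase}(i) shows that $f\not\equiv0$ on $I$. Write $\phi(\xi,x)=\Xi_{r_\xi}(b,x)$, and let $\xi_0\in I$ be a zero of $f$. By Lemma \ref{lem:slow}, $\phi(\xi_0,pa)\ne0$. Hence, as $\xi\to\xi_0$,
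\[
g(\xi):=\frac{\phi(\xi,a)}{\phi(\xi,pa)}=c\,(\xi-\xi_0)^m(1+o(1))
\]
with $c$ real and non-zero and $m\ge1$. For $\xi$ near $\xi_0$ in the upper half-plane we have $\Im\ell(\xi,a)<\pi/4$. By Lemma \ref{lem:phase}(ii), $\Arg g(\xi)\notin(\pi/4,\pi)$ for these $\xi$. If $c>0$, however, then $\Arg g\to\pi/2$ along the ray $\Arg(\xi-\xi_0)=\pi/(2m)$. If $c<0$ and $m\ge2$, the same happens along the ray $\Arg(\xi-\xi_0)=3\pi/(2m)$. So $m=1$ and $c<0$.

It follows that the derivatives
\[
\partial_\xi\phi(\xi_0,a)=c\,\phi(\xi_0,pa),\qquad\partial_x\phi(\xi_0,a)=-r_{\xi_0}(a)\,\phi(\xi_0,pa)
\]
are non-zero and have the same sign. For small $\varepsilon>0$ and real $\xi$ close to $\xi_0$, the function $\phi(\xi,\cdot)$ thus has one zero in $(a-\varepsilon,a)$ if $\xi>\xi_0$, and none if $\xi\le\xi_0$. Zeros in $(b,a)$ are simple, so each persists as a single zero under small changes of $\xi$, and $\phi(\xi,b)=1$. Therefore $\nu(r_\xi)=\nu(r_{\xi_0})+\I_{\{\xi>\xi_0\}}$ near $\xi_0$. For the same reasons $\nu(r_\xi)$ is constant near every point where $f\ne0$. This gives the count.
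\end{proof}

\begin{thm}[Real poles]\label{thm:real}
Let $0\le b<a$, and let $N$ be given by \eqref{eq:N}.
\begin{itemize}
\item[(i)] The function $K(\cdot\,;a)$ has exactly $N$ real zeros, and they are simple and negative. We write them as $-\theta_1>-\theta_2>\cdots$, with $\theta_j=\theta_j(a)$, and put $\theta_{N+1}=\infty$ if $N<\infty$.
\item[(ii)] The function $K(-\theta_j;\cdot)$ has exactly $j-1$ zeros in $(b,a)$.
\item[(iii)] If $x>b$ and $pa\le x<a$, then $\theta_j(a)<\theta_j(x)<\theta_{j+1}(a)$ for all $j\le N(x)$.
\item[(iv)] We have $\sum_j1/\theta_j<\infty$. If $N\ge1$, then $K(\cdot\,;a)$ has infinitely many non-real zeros.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:K}, $K(w;x)\neq0$ for $w\ge0$ and $x\in[b,a]$. Apply Lemma \ref{lem:sturm} with $r=z_0$ and $\ell(\xi,u)=\xi d(u)$, so that $r_\xi=z_{-\xi}$. It shows that the real zeros are simple and that
\begin{equation}\label{eq:count}
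\#\{j\colon\theta_j<\theta\}=\nu(z_{-\theta}),\qquad\theta\in\mathbb R .
\end{equation}
Taking $\theta=\theta_j$ gives (ii). As $\nu\le N$, part (i) follows once we show that $\nu(z_{-\theta})\to N$ as $\theta\to\infty$. Write $\phi=\Xi_{z_{-\theta}}(b,\cdot)$.

Let $b>0$ and $x\in(b,a]$. For $1\le k\le N(x)$, the supremum of $\sum_id(u_i)$ over the open set $A_k(b,x)$ is $(1-p^k)x$; it is approached at $(p^{k-1}x,\dots,px,x)$. The $k$th integral in \eqref{eq:Xi} is therefore $\exp\{\theta(1-p^k)x+o(\theta)\}$. The last term dominates, so $\phi(x)$ has sign $(-1)^{N(x)}$ for large $\theta$. The signs at $p^Na,\dots,pa,a$ then alternate, which gives $N$ zeros.

Let $b=0$ and $0<c<pa$. If $\phi$ has no zero in $[p^2c,c/p]$, then $|\phi|$ decreases on $[pc,c/p]$, and
\[
0<\frac{\phi(c/p)}{\phi(c)}=1-\int_c^{c/p}z_{-\theta}(u)\frac{\phi(pu)}{\phi(c)}\dd u\le1-\int_c^{c/p}z_{-\theta}(u)\dd u .
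\]
This fails for large $\theta$. There are infinitely many disjoint intervals of this form, so $\nu(z_{-\theta})\to\infty$. This proves (i).

For (iii), let $\theta=\theta_j(x)$. The function $K(-\theta;\cdot)$ has $j-1$ zeros in $(b,x)$ by (ii), one at $x$, and none in $(x,a]$ by Lemma \ref{lem:slow}. So $\theta$ is not among the $\theta_i(a)$, and by \eqref{eq:count} exactly $j$ of them are smaller.

For (iv), let $\bar\lambda=\max_{[0,a]}\lambda$. If $x\in(b,a]$ and $\e\bar\lambda x<\log2$, then \eqref{eq:crude} shows that $K(w;x)\ne0$ for $|w|\le1/x$. Iterating (iii), we find $j_0$, independent of $b$, such that
\begin{equation}\label{eq:tail}
\theta_{j+1}(a)>\theta_1(p^ja)>p^{-j}/a,\qquad j_0\le j<N .
\end{equation}
Hence $\sum_j1/\theta_j<\infty$. Suppose that there are only finitely many non-real zeros. Hadamard's theorem then gives $K(w;a)=\e^{cw}Q(w)\prod_j(1+w/\theta_j)$, with $c$ real and $Q$ a non-zero polynomial. For $N\ge1$ this is unbounded on the imaginary axis, contrary to \eqref{eq:mu}.
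\end{proof}

\begin{cor}[Real poles of $Z_\uparrow$ for a constant rate]\label{cor:const}
Let $\lambda$ be constant and $b=0$. Then $\theta_j(a)$ decreases to $\lambda(1-p^{j-1})$ as $a\to\infty$. The number of poles of $Z_\uparrow(\cdot\,;0,a)$ in $(-\lambda,0)$ equals the number of zeros of $\sum_{n\ge0}p^{n(n-1)/2}(-y)^n/n!$ with $0<y<\lambda a$.
\end{cor}

\begin{proof}
By \eqref{eq:ode}, or by \cite[Theorem 2.1]{HKPS},
\[
K(-\theta;x)=\sum_{n\ge0}\frac{x^n}{n!}\prod_{i=0}^{n-1}\big(\lambda(1-p^i)-\theta\big).
\]
The second claim is \eqref{eq:count} with $\theta=\lambda$. By Theorem \ref{thm:real}(iii), each $\theta_i(a)$ decreases to a limit $\theta_i(\infty)$. By \eqref{eq:count}, the number $m(\theta)$ of positive zeros of $K(-\theta;\cdot)$ is $\#\{i\colon\theta_i(\infty)<\theta\}$, which is non-decreasing in $\theta$. Let $\lambda(1-p^{j-1})<\theta<\lambda(1-p^j)$. All coefficients with $n\ge j$ have sign $(-1)^j$, so $m(\theta)\le j$ by Rolle's theorem. The zeros are simple, so the sign at infinity gives $m(\theta)\equiv j\pmod 2$. Induction on $j$ now yields $m(\theta)=j$, and this determines the limits.
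\end{proof}

\begin{remark}[Other initial positions]
By Lemma \ref{lem:K}, every pole of $L_\uparrow(\cdot\,;x,a,b)$ is a zero of $K(\cdot\,;a)$. The pole-free strip and the simplicity of the real poles therefore hold for every initial position $x\in[b,a)$. If moreover $x\ge pa$, then Theorem \ref{thm:real}(iii) shows that all $N$ real poles are present.
\end{remark}

\section{Keilson-type identities for the crossing time}
\label{sec:keilson}
Let $E_1,E_2,\dots$ be independent exponential variables with rates $\theta_1,\theta_2,\dots$, and put
\[
P_a(w)=\prod_{j=1}^N\Big(1+\frac w{\theta_j}\Big),\qquad H_a(w)=\frac{K(w;a)}{K(0;a)P_a(w)} .
\]
By Theorems \ref{thm:strip} and \ref{thm:real}, $H_a$ is entire and has no zero in the strip $|\Im w|<\pi/d(a)$. There we write $H_a=\e^{D_a}$, where $D_a$ is holomorphic, real on the real axis, and $D_a(0)=0$.

We use Landau's theorem: the Laplace transform of a positive measure on $[0,\infty)$ is singular at the real point of its abscissa of convergence \cite[Chapter II]{Widder}. Together with Lemma \ref{lem:K}, it gives
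\begin{equation}\label{eq:fact}
\E[\e^{-w\tau}]=\frac{K(0;a)}{K(w;a)}=\frac1{H_a(w)}\prod_{j=1}^N\frac{\theta_j}{\theta_j+w},\qquad\Re w>-\theta_1 .
\end{equation}
Thus $D_a$ measures the deviation from Keilson's formula.

Bounds on the derivatives of $D_a$ need only be proved for $b>0$. Indeed, as $b\downarrow0$, Hurwitz's theorem and Theorems \ref{thm:strip} and \ref{thm:real} show that each $\theta_j$ tends to its value for $b=0$. By \eqref{eq:tail}, $P_a$ converges locally uniformly. So does $H_a$, by the maximum principle. Hence all derivatives of $D_a$ converge in the strip.

\begin{thm}[Laplace transform and mean]\label{thm:mean}
Let $0\le b<a$. For real $w>-\theta_1$,
\[
\E[\e^{-w\tau}]=\e^{-D_a(w)}\prod_{j=1}^N\frac{\theta_j}{\theta_j+w},
\qquad\text{where}\qquad\frac{a-b}2\le D_a'(w)\le a-b .
\]
In particular, $(a-b)/2\le\E[\tau]-\sum_j1/\theta_j\le a-b$.
\end{thm}

\begin{proof}
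Let $b>0$ and fix a real $\sigma>-\theta_1$. We begin with the upper bound. Put $r=z_\sigma$ and
\[
Q(\xi)=\Xi_{r(1+\xi d)}(b,a).
\]
This is a real polynomial with $Q(0)\ne0$. For $\Im\xi>0$, the phase of $1+\xi d(u)$ lies in $(0,\pi)$ and increases with $u$. By Lemma \ref{lem:phase}(i), $Q$ has only real zeros. Let $\eta_1<\dots<\eta_m$ be the positive ones. They are simple by Lemma \ref{lem:sturm}, applied with $\ell=\log(1+\xi d)$ and $I=(-1/d(a),\infty)$. The weights $z_{\sigma-\xi}=r\e^{\xi d}$ and $r(1+\xi d)$ agree to first order in $\xi$, so
\begin{equation}\label{eq:lin}
\frac{\partial_wK(\sigma;a)}{K(\sigma;a)}=a-b-\frac{Q'(0)}{Q(0)}\le a-b+\sum_{j=1}^m\frac1{\eta_j}.
\end{equation}

Fix $j\le m$ and $\xi>\eta_j$. The same application of Lemma \ref{lem:sturm} gives $\nu(r(1+\xi d))\ge j$. The function $\psi=\xi d-\log(1+\xi d)$ is positive and increasing on $(0,a]$. So Lemma \ref{lem:sturm} also applies to the family $\varepsilon\mapsto r(1+\xi d)\e^{\varepsilon\psi}$. Comparing $\varepsilon=0$ with $\varepsilon=1$ gives $\nu(z_{\sigma-\xi})\ge j$. By \eqref{eq:count}, $\theta_j<\xi-\sigma$, and letting $\xi\downarrow\eta_j$ yields $\sigma+\theta_j\le\eta_j$. Inserting this in \eqref{eq:lin}, we obtain
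\[
D_a'(\sigma)=\frac{\partial_wK(\sigma;a)}{K(\sigma;a)}-\sum_{j=1}^N\frac1{\sigma+\theta_j}\le a-b .
\]

For the lower bound, consider
\[
B(\xi)=\e^{\xi(a-b)}\frac{H_a(\sigma-\xi)}{H_a(\sigma+\xi)}
=K(\sigma-\xi;a)\cdot\frac{\e^{\xi(a-b)}}{K(\sigma+\xi;a)}\cdot\frac{P_a(\sigma+\xi)}{P_a(\sigma-\xi)},\qquad\Re\xi\ge0 .
\]
By \eqref{eq:fact}, $B$ is holomorphic on this closed half-plane, and $|B|=1$ on the imaginary axis. The first factor on the right is bounded, by \eqref{eq:mu}. The second is bounded by \eqref{eq:fact}, since $\tau\ge a-b$. The third is bounded outside a compact set. Hence $B$ is bounded, and $|B|\le1$ by the Phragm\'en--Lindel\"of principle. As $B(0)=1$, we conclude that $0\ge B'(0)=a-b-2D_a'(\sigma)$.
\end{proof}

For the higher cumulants, the error is controlled by the lengths of the individual teeth.

\begin{thm}[Higher cumulants]\label{thm:cum}
Let $0\le b<a$. For every $n\ge2$,
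\[
\Big|\kappa_n(\tau)-(n-1)!\sum_{j=1}^N\theta_j^{-n}\Big|\le\frac{6\,n!}{1-p^n}\Big(\frac{d(a)}\pi\Big)^n .
\]
\end{thm}

\begin{proof}
By \eqref{eq:fact}, the left-hand side is $|D_a^{(n)}(0)|$, so we may take $b>0$. Since $N(p^Na)=0$, the function $D_{p^Na}$ is linear. By telescoping, it suffices to show that, for $x=p^ka$ with $0\le k<N$, the difference $\Delta=D_x-D_{px}$ satisfies
\begin{equation}\label{eq:step}
|\Delta^{(n)}(0)|\le6\,n!\,\big(d(x)/\pi\big)^n .
\end{equation}
The function $\Delta$ is holomorphic for $|\Im w|<\pi/d(x)$. For some constant $C>0$,
\[
\e^{\Delta(w)}=C\,\e^{wd(x)}\frac{g(w)}{\Pi(w)},\qquad
g(w)=\frac{\Xi_{z_w}(b,x)}{\Xi_{z_w}(b,px)},\qquad\Pi(w)=\frac{P_x(w)}{P_{px}(w)} .
\]

Let $0<\omega=\Im w<\pi/d(x)$. In this region $g$ has no zeros or poles, by Theorem \ref{thm:strip}. Lemma \ref{lem:phase}(ii), applied to $z_{\bar w}$ with upper level $x$, gives $\Arg g(w)\in[-\omega d(x),\pi]$. In particular, $\Arg g$ is continuous there. Next, $N(px)=N(x)-1$, and the zeros of $P_x$ and $P_{px}$ interlace by Theorem \ref{thm:real}(iii). So $\Arg\Pi(w)$ is an alternating sum of an odd number of decreasing angles in $(0,\pi)$, and it lies in $(0,\pi)$. Therefore
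\[
\Im\Delta(w)=\omega d(x)+\Arg g(w)-\Arg\Pi(w)\in[-\pi,\ \pi+\omega d(x)] .
\]
The equality holds because both sides are continuous, agree modulo $2\pi$, and tend to $0$ as $w\to0$.

By symmetry, $\tilde\Delta(w)=\Delta(w)-wd(x)/2$ satisfies $|\Im\tilde\Delta|\le3\pi/2$ whenever $|\Im w|<\pi/d(x)$. Its Taylor coefficients at $0$ are real. Hence, for $n\ge2$ and $\rho<\pi/d(x)$,
\[
\frac{|\Delta^{(n)}(0)|}{n!}\,\rho^n=\frac1\pi\Big|\int_0^{2\pi}\Im\tilde\Delta(\rho\e^{\ii\varphi})\sin(n\varphi)\dd\varphi\Big|\le\frac1\pi\cdot\frac{3\pi}2\cdot4=6,
\]
which proves \eqref{eq:step}.
\end{proof}

\begin{cor}[Limit laws]\label{cor:limit}
Consider any sequence of parameters $(p,\lambda(\cdot),a,b)$ along which $s^2=\operatorname{Var}(\tau)$ satisfies $s^2/((1-p)a^2)\to\infty$. Then $(\tau-\E[\tau])/s$ converges in law if and only if $\sum_j(E_j-1/\theta_j)/s$ does, and the limits agree. It converges to the standard normal law if and only if $\theta_1s\to\infty$.
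\end{cor}

\begin{proof}
For $n\ge2$,
\[
\frac{d(a)^n}{1-p^n}=\sum_{k\ge0}d(p^ka)^n\le\Big(\sum_{k\ge0}d(p^ka)^2\Big)^{n/2}\le\big((1-p)a^2\big)^{n/2}.
\]
By Theorem \ref{thm:cum}, the cumulants of the two normalised variables differ by $o(1)$. In particular $\sum_j(\theta_js)^{-2}\to1$, so both $n$th cumulants are at most $(n-1)!+o(1)$ in modulus. All moments are thus bounded, and every limit law is determined by its moments. Hence either sequence converges in law exactly when its cumulants converge, which proves the first claim. Finally, $\sum_j(\theta_js)^{-n}\to0$ for all $n\ge3$ exactly when $\theta_1s\to\infty$.
\end{proof}

We finish with an identity in law. The device of smoothing by a truncated Gaussian density is taken from Mu, Pomatto, Strack and Tamuz \cite{MPST}.

\begin{thm}[Identity in law]\label{thm:law}
Let $0<b<a$. There are bounded random variables $U$ and $V$ such that
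\begin{equation}\label{eq:law}
\tau+U\stackrel{d}{=}E_1+\dots+E_N+V,
\end{equation}
with independent summands on each side. Conversely, in any identity of this form with finitely many exponential variables, their rates are exactly $\theta_1,\dots,\theta_N$.
\end{thm}

\begin{proof}
The Laplace transform of a bounded variable is entire and positive on the real axis. The converse therefore follows by comparing real poles. If $N=0$, then $\tau=a-b$ and \eqref{eq:law} is trivial. So let $N\ge1$, and put $v_*=(1-p^N)a$.

Grouping \eqref{eq:Xi} by the total length of the teeth gives
\[
\Xi_{z_w}(b,a)=\int\e^{-wv}\,\Gamma(\mathrm dv),\qquad\Gamma=\delta_0+\sum_{k=1}^N(-1)^k\Gamma_k .
\]
Here $\Gamma_k$ is a positive measure whose support is bounded away from $0$ and has maximum $(1-p^k)a$.

Let $q(v)=\sum_jc_j\e^{-\theta_jv}$, $v\in\mathbb R$, be the exponential sum that agrees on $(0,\infty)$ with the density of $E_1+\dots+E_N$. It vanishes to order $N-1$ at $0$. An exponential sum with $N$ terms has at most $N-1$ real zeros, counted with multiplicity. Hence $q$ has sign $(-1)^{N-1}$ on $(-\infty,0)$. Since $\int\e^{\theta_jv}\Gamma(\mathrm dv)=0$ for every $j$, we can define, for $v\ge0$,
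\begin{equation}\label{eq:h}
h(v)=\int_{[0,v]}q(v-y)\,\Gamma(\mathrm dy)=-\int_{(v,\infty)}q(v-y)\,\Gamma(\mathrm dy).
\end{equation}
Put $h=0$ on $(-\infty,0)$. Then $h$ is bounded and vanishes outside $[0,v_*]$. For some $\varepsilon>0$, the first expression shows that $h>0$ on $(0,\varepsilon]$, and the second that $h>0$ on $[v_*-\varepsilon,v_*)$. Its Laplace transform is $\Xi_{z_w}(b,a)/P_a(w)$, which is positive on the real axis by Theorem \ref{thm:real}(i).

The ratio $\int\e^{sv}h(v)\dd v\big/\int\e^{sv}|h(v)|\dd v$ is thus continuous and positive in $s\in\mathbb R$, and it tends to $1$ as $s\to\pm\infty$. So it is at least some $\rho>0$. Choose $M>0$ with $1-\e^{-v_*^2/(2M)}<\rho$, and let $\chi(u)=\e^{-u^2/(2M)}\I_{\{|u|\le R\}}$ with $R>v_*$. Then
\[
(h*\chi)(u)=\e^{-u^2/(2M)}\int_{J}h(v)\,\e^{uv/M}\e^{-v^2/(2M)}\dd v,\qquad J=[0,v_*]\cap[u-R,u+R].
\]
We claim that $h*\chi\ge0$ if $R$ is large. For $v_*-R\le u\le R$ we have $J=[0,v_*]$, and the integral is positive by the choice of $M$. For $u>R$, either $J\subset[v_*-\varepsilon,v_*]$, where $h\ge0$, or $J$ contains that interval. In the latter case the integral is at least
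\[
c\,\e^{u(v_*-\varepsilon/2)/M}-C\,\e^{u(v_*-\varepsilon)/M},
\]
with $c,C>0$ independent of $u$ and $R$. This is positive for all $u>R$ once $R$ is large. For $u<v_*-R$ the same argument applies with the interval $[0,\varepsilon]$.

Let $U$ and $V-(a-b)$ have densities proportional to $h*\chi$ and $\chi$, respectively. Then $\E[\e^{-wU}]=H_a(w)\E[\e^{-wV}]$, and \eqref{eq:law} follows from \eqref{eq:fact}.
\end{proof}

\section{Discussion and further research}
\label{sec-disc}

\paragraph{Comparison with total positivity.}
The chain of pre-jump levels has a totally positive kernel, so the theory of Karlin \cite{Karlin} is available for the {\em number} of jumps before exit. Counting jumps multiplies the weights of all teeth by one common factor, which is the case of constant phase in Lemma \ref{lem:phase}. Elapsed time weights teeth by their lengths. This creates the non-real poles, and it is the reason why varying phases are needed.

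\paragraph{The role of the ordering of the teeth.}
Our proofs use that no tooth lies inside another and that higher teeth are longer. Both properties can fail if the factor $p$ is chosen at random at each jump. A discrete example shows what is then lost. Two disjoint teeth of length $1$, and one of length $3$ that covers both, lead for suitable weights to
\[
(1-y)(1-2y)-\beta y^3,\qquad y=\e^{-w}.
\]
For small $\beta>0$ this has three positive zeros in $y$, although at most two of the teeth are disjoint. As $\beta$ grows, two of these zeros merge and leave the real axis. So neither the count nor the strip survives.

\paragraph{Open questions.}
We do not know whether $V$ in \eqref{eq:law} can always be taken constant. This amounts to $h\ge0$ in \eqref{eq:h}, which is immediate for $N=1$. For constant rates, Theorem \ref{thm:strip} and Remark \ref{rem:sharp} place the best constant for the strip in $[\pi,2\pi]$, and we have not determined it. Finally, our strip closes as $a\to\infty$, so the non-real poles of the one-sided downward transform of \cite{HKPS} require a separate analysis.

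\begin{thebibliography}{99}

\bibitem{Bertoin} J.~Bertoin. Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. {\em Ann. Appl. Probab.} 7 (1997), 156--169.

\bibitem{BS} M.~Brown and Y.-S.~Shao. Identifying coefficients in the spectral representation for first passage time distributions. {\em Probab. Engrg. Inform. Sci.} 1 (1987), 69--74.

\bibitem{BV} B.~van Brunt and M.~Vlieg-Hulstman. Eigenfunctions arising from a first-order functional differential equation in a cell growth model. {\em ANZIAM J.} 52 (2010), 46--58.

\bibitem{CP} M.~C.~H.~Choi and P.~Patie. Skip-free Markov chains. arXiv:1903.00139.

\bibitem{CS} M.~Chudnovsky and P.~Seymour. The roots of the independence polynomial of a clawfree graph. {\em J. Combin. Theory Ser. B} 97 (2007), 350--357.

\bibitem{DP} B.~D'Auria and Z.~Palmowski. Exit problems for additive-increase and multiplicative-decrease Markov-modulated processes. arXiv:2609.36269.

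\bibitem{Fill} J.~A.~Fill. On hitting times and fastest strong stationary times for skip-free and more general chains. {\em J. Theoret. Probab.} 22 (2009), 587--600.

\bibitem{HL} O.~J.~Heilmann and E.~H.~Lieb. Theory of monomer-dimer systems. {\em Comm. Math. Phys.} 25 (1972), 190--232.

\bibitem{HKPS} R.~van der Hofstad, S.~Kapodistria, Z.~Palmowski and S.~Shneer. Unified approach for solving exit problems for additive-increase and multiplicative-decrease processes. arXiv:2102.00438.

\bibitem{JP} M.~Jerrum and V.~Patel. Zero-free regions for the independence polynomial on restricted graph classes. arXiv:2510.01466.

\bibitem{Karlin} S.~Karlin. Total positivity, absorption probabilities and applications. {\em Trans. Amer. Math. Soc.} 111 (1964), 33--107.

\bibitem{KM} S.~Karlin and J.~McGregor. Coincidence properties of birth and death processes. {\em Pacific J. Math.} 9 (1959), 1109--1140.

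\bibitem{Keilson} J.~Keilson. {\em Markov Chain Models: Rarity and Exponentiality.} Springer, 1979.

\bibitem{Kent} J.~T.~Kent. Eigenvalue expansions for diffusion hitting times. {\em Z. Wahrsch. Verw. Gebiete} 52 (1980), 309--319.

\bibitem{LR} J.~Leake and N.~Ryder. Generalizations of the matching polynomial to the multivariate independence polynomial. arXiv:1610.00805.

\bibitem{LL} A.~H.~L\"opker and J.~S.~H.~van Leeuwaarden. Transient moments of the TCP window size process. {\em J. Appl. Probab.} 45 (2008), 163--175.

\bibitem{MS} J.~Mallet-Paret and G.~R.~Sell. Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions. {\em J. Differential Equations} 125 (1996), 385--440.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. Monotone additive statistics. {\em Econometrica} 92 (2024), 995--1031.

\bibitem{NY} K.~Noba and K.~Yamato. Analytic property of scale functions for standard processes with no negative jumps and its application to quasi-stationary distributions. arXiv:2308.09935.

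\bibitem{Viennot} G.~X.~Viennot. Heaps of pieces, I: basic definitions and combinatorial lemmas. In {\em Combinatoire \'enum\'erative}, Lecture Notes in Math. 1234, Springer, 1986, 321--350.

\bibitem{Widder} D.~V.~Widder. {\em The Laplace Transform.} Princeton University Press, 1941.

\end{thebibliography}

\end{document}
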